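# Bilinear Classes with Checkpoints: Rank and Error Amplification in RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Du et al. (2021) showed that Bilinear Classes contain almost every reinforcement learning model then known to be sample efficient. They left open the problem of finding a framework for the two exceptions, $Q^\star$ state-action aggregation and deterministic linear $Q^\star$. We give one that contains both exceptions and the Bilinear Classes. It allows the bilinear structure to fail at designated *checkpoints*, where the dynamics may be arbitrary. Each checkpoint costs an amplification factor that depends on the function class alone. A single algorithm, which needs no completeness assumption, has error bounded by the product of these factors times a supervised generalization error, up to polynomial terms. It also learns new models that mix the known ones.

We prove that the amplification is unavoidable. For every linear feature map, our upper and lower bounds with $k$ checkpoints agree up to polynomial factors and $2^{O(k)}$. Finally, adding a linear function of the state to an aggregated $Q^\star$ makes learning exponentially hard. Hence no complexity measure that tolerates low-rank perturbations, as Bellman rank does, can capture aggregation.

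## 1 Introduction

When can an agent learn a good policy in a large state space, knowing only a class of functions that contains the optimal value function? Realizability by itself is not enough, even for linear classes (Weisz et al., 2021). The theory has therefore looked for additional structure.

The most successful kind of structure is low rank of the Bellman errors. Du et al. (2021) turned it into a general framework, the Bilinear Classes, and their Table 2 compares the framework with twenty models. It covers seventeen. One more, linear $Q^\star$, is intractable. The remaining two are tractable but are not covered: $Q^\star$ state-action aggregation (Dong et al., 2020) and deterministic linear $Q^\star$ (Wen and Van Roy, 2013). Du et al. observe that errors are not amplified in these two models, and they ask for a framework that includes them.

We answer this question by treating amplification as a second parameter, alongside rank. The rank controls how many policies must be tried. The amplification controls how accurately they must be measured. The three uncovered models then follow from one theorem (Table 1). Aggregation has no amplification. Linear $Q^\star$ has exponential amplification. Deterministic linear $Q^\star$ has the same amplification, but no measurement error to amplify.

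| Model | Amplification $\kappa$ | Episodes |
|---|---|---|
| Bilinear Class | $1$ | $\mathrm{poly}/\varepsilon^2$ |
| $Q^\star$ state-action aggregation | $1$ | $\mathrm{poly}/\varepsilon^2$ |
| Deterministic linear $Q^\star$ | $d^{O(H)}$ | $\mathrm{poly}\cdot\mathrm{polylog}(1/\varepsilon)$ |
| Aggregated on some pairs, bilinear on the rest (new) | $1$ | $\mathrm{poly}/\varepsilon^2$ |
| Linear $Q^\star$, with $V^\star$ linear at all but $k$ steps (new) | $d^{O(k)}$ | $d^{O(k)}\mathrm{poly}/\varepsilon^2$ |
| Aggregated plus a linear function of the state (new) | | exponential lower bound |

*Table 1. The upper bounds all follow from Theorem 5.1. The last row is Theorem 6.3.*

**Our Contributions.**

- *A framework.* A Bilinear Class with Checkpoints (Definition 4.2) needs bilinear structure only between checkpoints. At a checkpoint it needs a bound on how far one function can stand out from many others. This is a one-step condition that does not involve the dynamics.
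- *A reduction to supervised learning.* Theorem 5.1 bounds the suboptimality by $\kappa$ times the generalization error, up to polynomial factors.
- *Necessity of amplification.* Every class that violates the checkpoint condition with gain above one causes exponential amplification (Theorem 6.1). For every smaller positive gain, some class does (Theorem 6.2). For linear classes this yields a characterization for each feature map (Corollary 6.1).
- *A barrier for rank-based theories.* Aggregation and linear $Q^\star/V^\star$ can be mixed, but they cannot be added (Theorem 6.3). The same construction shows that aggregation is exponentially hard if only the total reward of each episode is observed.

**Organization.** Section 2 discusses related work and Section 3 fixes notation. Section 4 defines the framework and gives examples. Section 5 contains the algorithm, the main theorem and its corollaries. Section 6 proves the lower bounds, and Section 7 concludes.

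## 2 Related Work: Frameworks and Models

**Relations Among Frameworks.** Bellman rank (Jiang et al., 2017), Bilinear Classes, Bellman eluder dimension (Jin et al., 2021) and the ABC class (Chen et al., 2022) all require that the data of one hypothesis reveal the errors of others. We keep this requirement between checkpoints, in the sequential form used by the last two.

Eluder dimension (Russo and Van Roy, 2013) restricts only the function class, but its use in stochastic MDPs has relied on completeness (Wang et al., 2020). Our checkpoint condition is a two-scale, one-sided version of the star number (Hanneke and Yang, 2015; Foster et al., 2021b).

The decision-estimation coefficient (Foster et al., 2021a) and its extensions (Chen and Rakhlin, 2025; Liu et al., 2025) are more general. The coefficient of Liu et al. also combines average Bellman errors with a second source of information. These quantities are values of games over whole episodes, and they must still be bounded model by model. We know of no such bound for the mixed models studied here.

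**Reinforcement Learning Models.** Aggregation and deterministic linear $Q^\star$ have their own algorithms, which are faster than ours and have better rates. That extrapolation amplifies errors in approximate dynamic programming is a classical observation (Gordon, 1995). Zanette et al. (2019) quantify it for linear classes with a generative model and given anchor points. We treat general classes with online exploration, and we add a converse.

Theorem 6.1 adapts the constructions of Weisz et al. (2021) and Wang et al. (2021) to an arbitrary class. Theorem 6.3 uses their idea of shrinking values over rounds, also used by Weisz et al. (2022), inside a much more restricted model. Chen et al. (2025) gave an earlier exponential separation between per-step and total rewards, for a different class.

The algorithm borrows counting progress from the halving method (Littlestone, 1988). Like Xie and Jiang (2021), it builds test functions from comparisons between hypotheses.

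## 3 Setting

We consider an episodic MDP with steps $h=0,\dots,H-1$ and a fixed start state $s_0$. A state records its step, and all values vanish at step $H$. Rewards lie in $[-1,1]$ and may be correlated with the next state. Policies may depend on the history. We write $J(\pi)$ for the expected return, and call $\pi$ $\varepsilon$-optimal if $J(\pi)\ge V^\star(s_0)-\varepsilon$. We assume that all functions are measurable and that maxima over actions are attained.

Each hypothesis $g$ in a class $\mathcal H$ has an action-value function $Q_g$ with values in $[-H,H]$. It also has a value function $V_g=\max_aQ_g(\cdot,a)$ and a greedy policy $\pi_g$. Define
$$\mathrm{td}_h(g)=Q_g(s_h,a_h)-r_h-V_g(s_{h+1}),\qquad \mathrm{res}_g(s,a)=\mathbb E[\mathrm{td}_h(g)\mid s_h=s,a_h=a].$$

Throughout, $\zeta\in(0,1]$ is a working accuracy. We assume that $\mathcal H$ is finite and contains some $f^\star$ with $\|Q_{f^\star}-Q^\star\|_\infty\le\zeta$. A continuous realizable class is handled by passing to a $\zeta$-net. The notation $\widetilde O$ hides logarithmic factors other than $\ln|\mathcal H|$.

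## 4 Bilinear Classes with Checkpoints

### 4.1 Warmup: aggregation is not a Bilinear Class

In $Q^\star$ *state-action aggregation*, the state-action pairs are partitioned into known cells, and $Q^\star$ is constant on each cell.

Recall the two requirements of a Bilinear Class. The average Bellman error of $f$ at step $h$ is at most $|\langle W_h(f)-W_h(f^\star),X_h(f)\rangle|$ in absolute value. In addition, a known discrepancy function of the step-$h$ observation, evaluated at $g$ after rolling in with $\pi_f$, has mean $\pm\langle W_h(g)-W_h(f^\star),X_h(f)\rangle$. No choice of hypothesis class or discrepancy meets these requirements for aggregation in low dimension.

**Lemma 4.1.** *For every $t$ there are $2^t$ deterministic MDPs with a common aggregation into $4t+1$ cells and the following property. If one hypothesis class, discrepancy and set of estimation policies makes each of them a Bilinear Class in $\mathbb R^d$, then $d\ge2^t-1$.*

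*Proof.* Define $M_x$ for $x\in\{0,1\}^t$. In the first $t$ steps the agent writes a string $y$, earning $1$ for each bit that agrees with $x$. At step $t$ it has one action and earns $\mathbf 1\{y=x\}$. At the last step it picks an index $j$ and earns $\mathbf 1\{y_j\ne x_j\}$.

While the string is being written, $Q^\star$ depends only on the step and the chosen bit. At step $t$ it equals $1$. At the last step it depends only on $(j,y_j)$. This gives $4t+1$ cells.

Let $f_y$ be the true hypothesis of $M_y$. Its greedy policy writes $y$. Fix $x$, and take distinct $y,y'\ne x$. Under $\pi_{f_y}$ the step-$t$ observation is the same in $M_x$ as in $M_{y'}$, where $f_{y'}$ has mean discrepancy zero. Thus in $M_x$,
$$\langle W_t(f_{y'})-W_t(f_x),X_t(f_y)\rangle=0.$$
For $y'=y$ this inner product is nonzero, because $f_y$ has Bellman error $1$ at step $t$. The matrix of these inner products therefore has rank $2^t-1$. ∎

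### 4.2 The framework

We first describe what can go wrong in a function class.

**Definition 4.1 (Star).** *Functions $q_1,\dots,q_N$ and points $z_1,\dots,z_N$ form an $(\omega,\Delta)$-star of size $N$ if there are numbers $c_i$ such that*
$$q_l(z_i)\in[c_i-\omega,\,c_i]\quad\text{for }l\ne i,\qquad q_i(z_i)>c_i+\Delta.$$

At each point of a star, all functions but one agree to within $\omega$, and the remaining one exceeds them by more than $\Delta$. We call $\Delta/\omega$ the *gain*.

**Checkpoints.** The learner is given sets $Z_1,\dots,Z_k$ of state-action pairs. Put $\tau_0=-1$ and $\tau_{k+1}=H$. For $1\le j\le k$, let $\tau_j$ be the first $h>\tau_{j-1}$ with $(s_h,a_h)\in Z_j$, or $H$ if there is none.

The $j$-th *checkpoint* is $z_j=(s_{\tau_j},a_{\tau_j})$. If $\tau_j=H$, it is a dummy pair at which all values and rewards, and the next state's values, are zero. *Segment* $j$ consists of the steps $\tau_j<h<\tau_{j+1}$.

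Two choices are typical. One is $k=H$ with every $Z_j$ equal to a fixed set. The other is to let $Z_j$ contain all pairs of a fixed step.

**Plans.** A *team* is a tuple of $K$ hypotheses, where $K$ is set in Section 5. A *plan* $p=(T_0,\dots,T_k)$ is a list of teams and defines the following policy. At step $\tau_j+1$, select as *leader* $f_j$ the first member of $T_j$ that maximizes $V_f(s_{\tau_j+1})$. Follow $\pi_{f_j}$ up to and including step $\tau_{j+1}$.

For an index $\iota=(h,j,i)$, let $f_\iota(p)$ be member $i$ of $T_j$. Let $E_\iota$ be the event that step $h$ lies in segment $j$ and member $i$ is the leader. Define
$$\mathcal E_\iota(p)=\mathbb E^p\big[\mathbf 1_{E_\iota}\,\mathrm{td}_h(f_\iota(p))\big].$$

**Definition 4.2 (Bilinear Class with Checkpoints).** *Let $\mathcal L_\iota(p,g)$ be real numbers, called discrepancies, with $|\mathcal L_\iota(p,f^\star)|\le2\zeta$ for all $\iota$ and $p$. We have a Bilinear Class with Checkpoints, with parameters $(D,\beta)$ and $(N,\lambda_1,\dots,\lambda_k,\xi)$, all nonnegative, if the following hold.*

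1. *For each $\iota$, there are no plans $p_1,\dots,p_D$ such that for every $t$,*
$$\mathcal E_\iota(p_t)>\beta\qquad\text{and}\qquad|\mathcal L_\iota(p_s,f_\iota(p_t))|\le4\zeta\ \text{ for all }s<t.$$
2. *For each $j$ and each $\omega\ge0$, the functions $\{Q_g:g\in\mathcal H\}$ have no $(\omega,\lambda_j\omega+\xi)$-star of size $N$ with points in $Z_j$.*

*The amplification is $\kappa=\prod_{j=1}^k(1+2\lambda_j)$.*

Property 1 is the consequence of bilinear structure that the analysis uses. Property 2 concerns the function class only.

### 4.3 Examples

#### 4.3.1 Between checkpoints

The next lemma is the elliptical potential argument of Du et al.

**Lemma 4.2 (Bilinear forms imply Property 1).** *Suppose that for each $\iota$ there are maps $W,X$ from plans to a Hilbert space, with $\|W\|\le B$, such that*
$$\mathcal E_\iota(p)\le\varphi\big(|\langle W(p),X(p)\rangle|\big),\qquad|\langle W(p),X(p')\rangle|\le|\mathcal L_\iota(p',f_\iota(p))|,$$
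*where $\varphi$ is nondecreasing. Suppose also that any $D$ plans satisfy*
$$\ln\det\Big(I+\tfrac{B^2}{16\zeta^2}\textstyle\sum_{t=1}^DX(p_t)X(p_t)^\top\Big)\le D.$$
*Then Property 1 holds with $\beta=\varphi(4\zeta\sqrt{2D})$. In $\mathbb R^d$ with $\|X\|\le1$, one can take $D=O(d\ln(2+B/\zeta))$.*

*Proof.* Take a forbidden sequence, and let $\Sigma_t=(4\zeta/B)^2I+\sum_{s<t}X(p_s)X(p_s)^\top$. Then $\|W(p_t)\|_{\Sigma_t}^2\le16\zeta^2D$, while $|\langle W(p_t),X(p_t)\rangle|>4\zeta\sqrt{2D}$. By Cauchy–Schwarz, $\|X(p_t)\|^2_{\Sigma_t^{-1}}>2$. Each plan thus multiplies the determinant by more than $3$, a contradiction. In $\mathbb R^d$, the log-determinant is at most $d\ln(1+DB^2/(16\zeta^2d))$, which gives the last claim. ∎

**Bilinear Classes.** With $k=0$ and $K=1$, a plan is a single hypothesis $f$. Take $W=W_h(f)-W_h(f^\star)$ and $X=X_h(f)$, and let $\mathcal L$ be the mean discrepancy. The condition on $D$ is the one that defines the critical information gain. Generalized Bilinear Classes are covered by rescaling $W$ and using a nonlinear $\varphi$.

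**Low-rank residuals.** Suppose that at every pair which can occur inside a segment,
$$\mathrm{res}_g(s,a)=\langle W_h(g),\chi_h(s,a)\rangle\ \text{ in }\mathbb R^d,\qquad\|W_h\|\le B,\quad\|\chi_h\|\le1.\tag{1}$$
Neither map needs to be known. This is the case for linear $Q^\star/V^\star$ and under linear Bellman completeness. Lemma 4.2 applies with $\varphi$ the identity and
$$\mathcal L_\iota(p,g)=\mathbb E^p[\mathbf 1_{E_\iota}\mathrm{td}_h(g)],\qquad X(p)=\mathbb E^p[\mathbf 1_{E_\iota}\chi_h(s_h,a_h)],\qquad W(p)=W_h(f_\iota(p)).$$

**Low-rank transitions with unknown features.** Let the checkpoints be whole steps and the action set $\mathcal A$ be finite. Suppose that a step $h\ge1$ inside a segment is preceded by a transition $P(ds'\mid s,a)=\langle\phi(s,a),\mu(ds')\rangle$ in $\mathbb R^d$. Assume $\|\phi\|\le1$ and $\|\int v\,d\mu\|\le B\|v\|_\infty$. Write $v_g(s)=\mathrm{res}_g(s,\pi_g(s))$.

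If $h>\tau_j+1$, the event $E_\iota$ is decided before $s_h$ is drawn. Take
$$\mathcal L_\iota(p,g)=\mathbb E^p[\mathbf 1_{E_\iota}v_g(s_h)],\qquad X(p)=\mathbb E^p[\mathbf 1_{E_\iota}\phi(s_{h-1},a_{h-1})],\qquad W(p)=\textstyle\int v_{f_\iota(p)}\,d\mu.$$
If $h=\tau_j+1$, let $I_T(s)$ indicate that member $i$ leads team $T$ at $s$. Take
$$\mathcal L_\iota(p,g)=\max_T\big|\mathbb E^p[I_T(s_h)v_g(s_h)]\big|,\qquad X(p)=\mathbb E^p\phi(s_{h-1},a_{h-1}),\qquad W(p)=\textstyle\int I_{T_j}v_{f_\iota(p)}\,d\mu.$$
Lemma 4.2 applies in both cases, with norm bound $3HB$. The discrepancies are estimated by playing a uniform action at step $h$ and importance weighting. At step $0$ the state is fixed, so $\mathcal L_\iota(p,g)=v_g(s_0)$ has rank one.

#### 4.3.2 At checkpoints

**Lemma 4.3.** *Property 2 holds on $Z_j$ in each of the following cases.*

- *(a) All $Q_g$ are constant on each of $d$ cells that cover $Z_j$. Then $N=d+1$ and $\lambda_j=\xi=0$.*
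- *(b) All $Q_g$ lie in a linear space of dimension $d$. Then $N=2d+2$, $\lambda_j=\sqrt d$ and $\xi=0$.*
- *(c) The class has eluder dimension at most $d$ at scale $\xi>0$. Then $N=d+2$ and $\lambda_j=\sqrt d$.*

*Proof.* (a) Two points $z_i,z_l$ of the star share a cell. Then $q_i(z_i)>q_l(z_i)=q_l(z_l)>q_i(z_l)=q_i(z_i)$, which is impossible.

(b) The matrix with entries $q_l(z_i)-c_i+\omega/2$ has rank at most $d+1$. Divide each row by its diagonal entry, which is positive, and call the result $A$. Its off-diagonal entries are at most $1/(2\sqrt d+1)\le N^{-1/2}$ in absolute value. Hence $\|A\|_F^2<2N$, and
$$\operatorname{rank}A\ge(\operatorname{tr}A)^2/\|A\|_F^2>N/2=d+1,$$
a contradiction.

(c) For $i\le d+1$, the difference $q_i-q_{d+2}$ has Euclidean norm at most $\sqrt d\,\omega$ on $z_1,\dots,z_{i-1}$. At $z_i$ it exceeds $\sqrt d\,\omega+\xi$. This is an eluder sequence of length $d+1$. ∎

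## 5 The Algorithm and Theory

Following one optimistic hypothesis can fail, because it may lead to a place where it alone is wrong. Our algorithm first sets aside the hypotheses that stand out from the rest. It then lets a fresh team take over after each checkpoint.

For $k\ge1$ set
$$L=\lceil\log_2(2H/\zeta)\rceil+1,\qquad\eta=\frac1{10NkL},\qquad K=\Big\lceil\frac2\eta\ln\frac{2Hk}\zeta\Big\rceil.$$
For $k=0$ set $K=1$. In both cases let
$$\Theta=HK\beta+(8K+5)\zeta+\xi,\qquad\Gamma=(k+1)^2\kappa\,\Theta.$$

**Tests.** For each team and each $i\le K$, consider the indicator that member $i$ is the first to maximize $Q_f(z)$ within the team. Consider also the corresponding indicator for minimizing. Let $\mathcal N$ be the set of all these functions of $z$, so that $|\mathcal N|\le2K|\mathcal H|^K$.

For $1\le j\le k$ let $R_j=\sum_{\tau_j\le h<\tau_{j+1}}r_h$. For $\nu\in\mathcal N$ define
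$$U_j(p;g,\nu)=\mathbb E^p\big[\nu(z_j)\big(Q_g(z_j)-r_{\tau_j}-V_g(s_{\tau_j+1})\big)\big],$$
$$U'_j(p;g,\nu)=\mathbb E^p\big[\nu(z_j)\big(R_j+Q_g(z_{j+1})-Q_g(z_j)\big)\big].$$
A large $U_j$ shows that $g$ is too high at the checkpoint. A large $U'_j$ shows that it is too low. Hats denote estimates.

**Algorithm 1 (Relay).** Start with $G=\mathcal H$. While $G$ is nonempty, run the following round.

1. **Trim.** Put $G_k=G$. If $k\ge1$, let $b=\lfloor\eta|G|\rfloor$, and let $l(z)$ be the $(b+1)$-th smallest value of $Q_g(z)$ over $g\in G$. For $j=k,\dots,1$:
   - let $u_j(z)$ be the $(b+1)$-th largest value of $Q_g(z)$ over $g\in G_j$;
   - let $w_j(z)$ be the least element of $\{\zeta,2\zeta,\dots,2^{L-1}\zeta\}$ that is at least $u_j(z)-l(z)$;
   - let $G_{j-1}=\{g\in G_j:Q_g(z)\le u_j(z)+\lambda_jw_j(z)+\xi\text{ for all }z\in Z_j\}$.
2. **Plan.** Let $T_0$ consist of copies of a maximizer $f_0$ of $V_g(s_0)$ over $G_0$. For $j=1,\dots,k$, run the teams chosen so far on a fresh batch. Choose $T_j\in G_j^K$ to maximize the empirical mean of $\max_{f\in T_j}V_f(s_{\tau_j+1})$.
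3. **Test.** Collect a fresh batch for the resulting plan $p$. Remove from $G$ every $g$ for which some $\widehat U_j$, $\widehat U'_j$ or $|\widehat{\mathcal L}_\iota|$ exceeds $3\zeta$.
4. **Retire.** Remove from $G$ every $g$ with $V_g(s_0)\le\widehat J(p)+\Gamma+\zeta$.

When $G$ is empty, return the plan with the largest $\widehat J$.

Trimming is temporary: a trimmed hypothesis stays in $G$. Step 2 is well defined because the law of $s_{\tau_j+1}$ depends only on $T_0,\dots,T_{j-1}$.

### 5.1 Main Theory: Generalization with Checkpoints

**Assumption 5.1 (Generalization).** *For any plan $p$ and any $\delta'>0$, a batch of $m(\zeta,\delta')$ episodes suffices to estimate the following quantities within $\zeta$, simultaneously, with probability $1-\delta'$: the return $J(p)$, all $U_j$, $U'_j$ and $\mathcal L_\iota$, and $\mathbb E^p[\max_{f\in T}V_f(s_{\tau_j+1})]$ for all $j$ and all teams $T$.*

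Under (1), Hoeffding's inequality and a union bound give $m=\widetilde O(H^2K\ln|\mathcal H|/\zeta^2)$. For low-rank transitions there is an extra factor $\mathrm{poly}(H,|\mathcal A|)$. In a deterministic MDP with on-policy discrepancies, $m=1$ for every $\zeta$.

**Theorem 5.1.** *Consider a Bilinear Class with Checkpoints that satisfies Assumption 5.1. For $k\ge1$ let*
$$T=H(k+1)KD+\lceil2\eta^{-1}\ln|\mathcal H|\rceil+1.$$
*Run Algorithm 1 with batches of size $m=m(\zeta,\delta/((k+1)T))$. With probability at least $1-\delta$, it stops within $T$ rounds, uses at most $(k+1)Tm$ episodes, and returns a plan $p$ with*
$$V^\star(s_0)-J(p)\le2(k+1)^2\,\kappa\,\big(HK\beta+(8K+5)\zeta+\xi\big).$$
*For $k=0$ the same holds with $T=HD+1$, and $\mathcal H$ may be infinite.*

The amplification multiplies the error. It affects the number of rounds only through the choice of $\zeta$, and in the finite-dimensional examples this dependence is polylogarithmic.

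### 5.2 Proof of Theorem 5.1

By a union bound, with probability $1-\delta$ all estimates in the first $T$ rounds are accurate to within $\zeta$. We work on this event. Lemmas 5.2 to 5.4 concern $k\ge1$.

**Lemma 5.1 (Validity of the tests).** *Step 3 never removes $f^\star$. Every hypothesis that passes Step 3 has $U_j,\ U'_j,\ |\mathcal L_\iota|\le4\zeta$.*

*Proof.* With $Q^\star$ in place of $Q_g$, the Bellman equation gives $U_j=0$. Under any policy, $\sum_{h'<h}r_{h'}+Q^\star(s_h,a_h)$ is a supermartingale for the histories ending in $(s_h,a_h)$. The $\tau_j$ are bounded stopping times and $\nu\ge0$, so optional stopping gives $U'_j\le0$.

Passing from $Q^\star$ to $Q_{f^\star}$ changes each quantity by at most $2\zeta$, and $|\mathcal L_\iota(p,f^\star)|\le2\zeta$ by definition. Both claims now follow from the accuracy of the estimates. ∎

The next lemma is the only place where Property 2 is used.

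**Lemma 5.2 (Trimming keeps half).** *In every round, $|G_j|\ge|G|/2$ for all $j$, and $l\le u_j$ for $j\ge1$.*

*Proof.* We show by downward induction that each stage removes at most $|G|/(2k)$ hypotheses. Suppose that $|G_j|\ge|G|/2$, which exceeds $2b$. At any point $z$, at most $b$ members of $G_j$ lie above $u_j(z)$, and at most $b$ lie below $l(z)$. Some member does neither, so $l(z)\le u_j(z)$.

If $b=0$, then $u_j$ is the maximum and nothing is removed. Otherwise, give each removed $g$ a point $z_g\in Z_j$ at which it violates the trimming rule. Fix one of the $L$ grid values $\omega$, and let $O$ be the set of removed $g$ with $w_j(z_g)=\omega$.

For distinct $g,g'\in O$, draw an arc $g\to g'$ if $Q_{g'}(z_g)\notin[l(z_g),u_j(z_g)]$. Every out-degree is at most $2b$. Every subgraph of the underlying undirected graph therefore has a vertex of degree at most $4b$, so the graph is $(4b+1)$-colorable.

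Each color class, together with its points $z_g$ and the numbers $c_g=u_j(z_g)$, is an $(\omega,\lambda_j\omega+\xi)$-star. It has fewer than $N$ members. Thus $|O|\le5Nb$. Summing over the grid, the stage removes at most $5NL\eta|G|=|G|/(2k)$ hypotheses. ∎

Call a round *quiet* if Step 3 removes at most $b/2$ hypotheses. Call it *accurate* if $\mathcal E_\iota(p)\le\beta$ for every $\iota$. Below, $\mathbb E$ means $\mathbb E^p$ for the plan of the round.

**Lemma 5.3 (Surviving teams).** *In a quiet round there are teams $A_j\in G_j^K$, for $1\le j\le k$, and a team $C$, all of whose members pass Step 3, with the following property. Writing $\overline Q_j=\max_{g\in A_j}Q_g$ and $\underline Q=\min_{g\in C}Q_g$,*
$$\mathbb E\,u_j(z_j)\le\mathbb E\,\overline Q_j(z_j)+\zeta,\qquad\mathbb E\,\underline Q(z_j)\le\mathbb E\,l(z_j)+\zeta\qquad\text{for all }j.\tag{2}$$

*Proof.* At each $z$, at least $b+1$ members of $G_j$ have $Q_g(z)\ge u_j(z)$. At least $(b+1)/2>\eta|G|/2$ of them pass Step 3. Draw the members of $A_j$ independently and uniformly from the members of $G_j$ that pass. Then $\overline Q_j(z)<u_j(z)$ with probability at most $e^{-\eta K/2}\le\zeta/(2Hk)$.

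The average of $\mathbb E(u_j-\overline Q_j)_+(z_j)$ over the draw is thus at most $\zeta/k$, and some draw attains this bound. Draw $C$ in the same way from the members of $G$ that pass. The average of $\sum_j\mathbb E(\underline Q-l)_+(z_j)$ is at most $\zeta$, and again some draw attains the bound. ∎

These teams appear only in the analysis. They depend on the data, which is why the tests range over all of $\mathcal N$. We now track how far the leader exceeds the lower team:
$$\Delta_j=\mathbb E\big[Q_{f_{j-1}}(z_j)-\underline Q(z_j)\big],\qquad\Delta_{k+1}=0.$$

**Lemma 5.4 (One checkpoint).** *In a quiet and accurate round, $\Delta_j\le(1+2\lambda_j)(\Delta_{j+1}+\Theta)$ for $1\le j\le k$.*

*Proof.* The leader $f_j$ acts greedily through step $\tau_{j+1}$, so its temporal differences telescope over segment $j$. Their expected sum is $\sum_{h,i}\mathcal E_{(h,j,i)}(p)\le HK\beta$. Hence, for $0\le j\le k$,
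$$\mathbb E\,V_{f_j}(s_{\tau_j+1})\le\mathbb E\Big[\sum_{\tau_j<h<\tau_{j+1}}r_h+Q_{f_j}(z_{j+1})\Big]+HK\beta.\tag{3}$$

*The upper team.* Apply $U_j\le4\zeta$ to each member of $A_j$, with $\nu$ the indicator that this member is the first maximizer. The $K$ indicators sum to one, so
$$\mathbb E\,\overline Q_j(z_j)\le\mathbb E\Big[r_{\tau_j}+\max_{g\in A_j}V_g(s_{\tau_j+1})\Big]+4K\zeta.$$
The team $A_j$ was a candidate for $T_j$ in Step 2. Replacing it by $T_j$ on the right costs at most $2\zeta$. Then (3) gives
$$\mathbb E\,\overline Q_j(z_j)\le\mathbb E[R_j+Q_{f_j}(z_{j+1})]+HK\beta+(4K+2)\zeta.\tag{4}$$

*The lower team.* Apply $U'_j\le4\zeta$ to each member of $C$, with $\nu$ the indicator that this member is the first minimizer. Every member is at least $\underline Q$ at $z_{j+1}$, so
$$\mathbb E\,\underline Q(z_j)\ge\mathbb E[R_j+\underline Q(z_{j+1})]-4K\zeta.\tag{5}$$
Subtract (5) from (4). The rewards cancel, and
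$$Y_j:=\mathbb E\big[\overline Q_j(z_j)-\underline Q(z_j)\big]\le\Delta_{j+1}+HK\beta+(8K+2)\zeta.\tag{6}$$

*The previous leader.* Since $f_{j-1}\in G_{j-1}$ and $w_j\le\zeta+2(u_j-l)$, on $Z_j$ we have
$$Q_{f_{j-1}}\le u_j+2\lambda_j(u_j-l)+\lambda_j\zeta+\xi.$$
The same bound holds trivially at the dummy pair. Taking expectations and using (2),
$$\Delta_j\le(1+2\lambda_j)Y_j+(1+5\lambda_j)\zeta+\xi\le(1+2\lambda_j)(Y_j+3\zeta+\xi).$$
Substituting (6) proves the lemma. ∎

**Lemma 5.5 (The plan is nearly as good as predicted).** *In a quiet and accurate round, $V_{f_0}(s_0)\le J(p)+\Gamma$. For $k=0$ this holds in every accurate round.*

*Proof.* For $k=0$ the claim follows from (3), whose proof uses only accuracy. For $k\ge1$, Lemma 5.4 gives $\Delta_j\le k\kappa\Theta$ for all $j$. By (3) with $j=0$,
$$V_{f_0}(s_0)\le\mathbb E\Big[\sum_{h<\tau_1}r_h+\underline Q(z_1)\Big]+\Delta_1+\Theta.$$
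By (2) and $l\le u_j$, we have $\mathbb E\,\underline Q(z_j)\le\mathbb E\,\overline Q_j(z_j)+2\zeta$. Then (4) gives
$$\mathbb E\,\underline Q(z_j)\le\mathbb E[R_j+\underline Q(z_{j+1})]+\Delta_{j+1}+\Theta.$$
Chaining these inequalities yields $V_{f_0}(s_0)\le J(p)+(k^2\kappa+k+1)\Theta\le J(p)+\Gamma$. ∎

*Proof of Theorem 5.1.* We first count the rounds. Every member of a plan has passed all earlier tests. By Lemma 5.1 and Property 1, each $\iota$ has $\mathcal E_\iota(p)>\beta$ in fewer than $D$ rounds. So at most $H(k+1)KD$ rounds are inaccurate.

In a quiet and accurate round, Lemma 5.5 shows that every $g\in G_0$ satisfies
$$V_g(s_0)\le V_{f_0}(s_0)\le\widehat J(p)+\Gamma+\zeta.$$
All of $G_0$ is therefore removed, and this is at least half of $G$ by Lemma 5.2. A round that is not quiet removes at least $(b+1)/2>\eta|G|/2$ hypotheses. Every accurate round thus shrinks $G$ by a factor $1-\eta/2$, so there are at most $2\eta^{-1}\ln|\mathcal H|+1$ of them. For $k=0$ we have $G_0=G$, and the first accurate round is the last. In both cases the algorithm stops within $T$ rounds.

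When it stops, $f^\star$ has been removed. By Lemma 5.1 this happened in Step 4, for some plan $p'$. The returned plan $p$ satisfies
$$J(p)\ge\widehat J(p')-\zeta\ge V_{f^\star}(s_0)-\Gamma-2\zeta\ge V^\star(s_0)-\Gamma-3\zeta.$$
Since $3\zeta\le\Gamma$, the theorem follows. ∎

### 5.3 Corollaries for Particular Models

For $k=0$, Theorem 5.1 and Lemma 4.2 give error $O(H\zeta\sqrt D)$ for a Bilinear Class. This recovers the form of the main theorem of Du et al.

For $k\ge1$, suppose that $\xi=0$ and that the segments have rank $d$ in the sense of (1). Then $K=\widetilde O(Nk)$, $D=\widetilde O(d)$ and $\beta=\widetilde O(\zeta\sqrt d)$. An accuracy $\zeta=\varepsilon/\widetilde O(k^2\kappa HK\sqrt d)$ suffices, and Theorem 5.1 uses
$$\widetilde O\big(\mathrm{poly}(N,d,H,\ln|\mathcal H|)\cdot\kappa^2/\varepsilon^2\big)\tag{7}$$
episodes. For low-rank transitions, the polynomial also depends on $|\mathcal A|$.

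**Corollary 5.1 (Aggregation mixed with a Bilinear Class).** *Let $Z$ be a known union of $d$ cells on which every hypothesis is constant. Suppose that (1) holds outside $Z$. With no further assumption on the dynamics at $Z$, an $\varepsilon$-optimal policy can be learned from $\widetilde O(\mathrm{poly}(d,H,\ln|\mathcal H|)/\varepsilon^2)$ episodes.*

*The same holds, with a factor $\mathrm{poly}(|\mathcal A|)$, if each step is of one of three known types: it is aggregated, it satisfies (1), or it follows a low-rank transition with unknown features.*

*Proof.* For the first claim take $k=H$ and $Z_j=Z$. For the second, make each aggregated step a checkpoint. Lemma 4.3(a) gives $\kappa=1$, and (7) applies. ∎

Taking $Z$ to be all pairs gives $Q^\star$ state-action aggregation. In that case a net has $\ln|\mathcal H|=O(d\ln(2H/\zeta))$.

In the next two corollaries, features lie in the unit ball of $\mathbb R^d$ and parameters have norm at most $B$. A net then has $\ln|\mathcal H|=O(dH\ln(2+B/\zeta))$.

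**Corollary 5.2 (Deterministic linear $Q^\star$).** *If transitions and rewards are deterministic and $Q^\star$ is linear, Algorithm 1 needs only $\mathrm{poly}(d,H,\ln(2+B/\varepsilon))$ episodes.*

*Proof.* Make every step a checkpoint. The segments are empty, so Property 1 holds with $\mathcal L=0$, $D=1$ and $\beta=0$. Lemma 4.3(b) gives $\kappa=(1+2\sqrt d)^H$. The error is at most $\varepsilon$ for some $\zeta$ with $\ln(1/\zeta)=O(H\ln(2d)+\ln(2+1/\varepsilon))$. The number of rounds is polynomial in $d$, $H$ and $\ln(2+B/\zeta)$, and $m=1$. ∎

**Corollary 5.3 (Between linear $Q^\star/V^\star$ and linear $Q^\star$).** *Suppose that $Q^\star$ is linear at every step, and that $V^\star$ is linear at all but $k$ known steps. Then $\widetilde O((9d)^k\,\mathrm{poly}(d,H)/\varepsilon^2)$ episodes suffice.*

*Proof.* Keep the hypotheses with $Q_g=\langle w_h,\phi\rangle$ at every step and $V_g=\langle\theta_h,\psi\rangle$ at the steps where $V^\star$ is linear. Make step $h$ a checkpoint if step $h+1$ is exceptional. At every other step, subtracting the Bellman equation gives
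$$\mathrm{res}_g(s,a)=\langle w_h-w_h^\star,\phi(s,a)\rangle-\langle\theta_{h+1}-\theta^\star_{h+1},\mathbb E[\psi(s')\mid s,a]\rangle.$$
This is (1) in dimension $2d$. Lemma 4.3(b) gives $\kappa^2\le(9d)^k$, and (7) applies. ∎

## 6 Lower Bounds

An algorithm *learns to accuracy $\varepsilon$* on a family of MDPs if, on each member, it returns an $\varepsilon$-optimal policy with probability at least $1/2$. In the constructions, the set of actions may depend on the state. It can be made uniform by duplicating actions. We use one standard lemma throughout.

**Lemma 6.1.** *Let $\{M_\theta\}$ be a finite family and $M_0$ a reference MDP. Suppose that every policy has two properties. The total variation distance between its episode laws in $M_\theta$ and $M_0$ is at most $\rho$ on average over $\theta$. It is $\varepsilon$-optimal for at most a fraction $\rho'$ of the $\theta$. Then learning to accuracy $\varepsilon$ with $n$ episodes requires $n\rho+\rho'\ge1/2$.*

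*Proof.* Draw $\theta$ uniformly, and couple the runs on $M_\theta$ and $M_0$ episode by episode. The policies used on $M_0$ are independent of $\theta$, so the runs separate with probability at most $n\rho$. The output on $M_0$ is also independent of $\theta$, so it is $\varepsilon$-optimal for $M_\theta$ with probability at most $\rho'$. ∎

### 6.1 Amplification cannot be avoided

The first result is a converse to Property 2 that applies to every function class.

**Theorem 6.1.** *Let $q_1,\dots,q_N$ and $z_1,\dots,z_N$ form an $(\omega,\Delta)$-star, with all $q_l(z_i)\in[0,1]$, $\omega>0$ and $\lambda=\Delta/\omega\ge1$. For every $k\ge1$ there are $N$ MDPs of horizon $2k$, with $k$ checkpoints and a realizable class of size $N$, such that:*

- *at checkpoints, the hypotheses are the functions $q_l$ on the points $z_i$;*
- *everywhere else, every hypothesis has zero residual;*
- *learning to accuracy $\Delta/2$ takes at least $\min\{(N/4-1)/k,\ \lambda^k/(4\Delta)\}$ episodes.*

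*Proof.* We may take $c_i=\max_{l\ne i}q_l(z_i)$. Write $e_i=q_i(z_i)$ and
$$d_l(i)=(q_l(z_i)-c_i)\mathbf 1\{l\ne i\}\in[-\omega,0].$$
For $\theta\in\{1,\dots,N\}$, the MDP $M_\theta$ has $k$ rounds. Each consists of a choice step and a checkpoint with a single action.

- In round 1, choosing $l$ earns $-e_l$ and leads to checkpoint $z_l$.
- In a later round that follows checkpoint $z_i$, choosing $l$ earns $1+d_l(i)-e_l/\lambda$. It leads to checkpoint $z_l$ with probability $1/\lambda$, and otherwise to an absorbing state with zero rewards.
- Before round $k$, checkpoint $z_i$ pays $c_i-1$ if $i\ne\theta$, and $e_i-1$ if $i=\theta$.
- In round $k$, checkpoint $z_i$ pays a Bernoulli reward with mean $q_\theta(z_i)$.

We claim that checkpoint $z_i$ always has optimal value $q_\theta(z_i)$. This is true in round $k$. Suppose it is true in some round after the first. In that round, choosing $l$ after $z_i$ has value
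$$1+d_l(i)+(q_\theta(z_l)-e_l)/\lambda.$$
For $l=\theta$ this equals $1+d_\theta(i)\ge1-\omega$. For $l\ne\theta$ it is less than $1-\Delta/\lambda=1-\omega$. The choice state therefore has value $1+d_\theta(i)$. Adding the reward of the preceding checkpoint gives $q_\theta(z_i)$, which proves the claim.

Let the hypotheses be the optimal value functions of the $M_\theta$. Outside checkpoints, rewards and transitions do not depend on $\theta$, so all residuals vanish there.

Let $M_0$ pay $c_i-1$ at every early checkpoint, and a Bernoulli reward with mean $c_i$ at the last. Episodes of $M_\theta$ and $M_0$ can be coupled to agree unless the agent chooses $\theta$ or the last rewards differ. An episode contains at most $k$ choices, and it reaches the last checkpoint with probability $\lambda^{1-k}$. So we can take
$$\rho=k/N+\omega\lambda^{1-k}=k/N+\Delta\lambda^{-k}.$$
Every first choice other than $\theta$ loses more than $\Delta$. A $\Delta/2$-optimal policy must therefore choose $\theta$ first with probability above $1/2$, and $\rho'=1/N$. Lemma 6.1 gives $(nk+1)/N+n\Delta\lambda^{-k}\ge1/2$, so one of the two terms is at least $1/4$. ∎

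For linear classes a star can be rescaled, and the upper and lower bounds meet. Let $\mathcal F$ be a linear space of functions that contains the constants. Define its *critical star number*
$$S_k(\mathcal F)=\min\{N\ge2:\ \mathcal F\text{ has no }(\omega,\,4N^{1/k}\omega)\text{-star of size }N\text{ for any }\omega\ge0\}.$$

**Corollary 6.1 (Every feature map).** *Consider instances with $k\ge1$ checkpoints, at which the hypotheses are given by members of $\mathcal F$, and with (1) holding elsewhere. Suppose $S=S_k(\mathcal F)$ is finite. Then*
$$\widetilde O\big(\mathrm{poly}(S,2^k,d,H,\ln|\mathcal H|)/\varepsilon^2\big)$$
*episodes suffice. If $S\ge12$, then $\Omega(S/k)$ episodes are necessary for $\varepsilon=1/8$, even with $H=2k$, $|\mathcal H|\le S$ and zero residuals between checkpoints.*

*Proof.* For the upper bound, use (7) with $N=S$ and $\lambda_j=4S^{1/k}$. Then $\kappa\le9^kS$.

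For the lower bound, put $\lambda=4(S-1)^{1/k}$. There is an $(\omega,\lambda\omega)$-star with functions $q_0,\dots,q_{S-2}$. For $i\ge1$ define
$$q_i'=\frac12\Big(1+\frac{q_i-q_0}{q_i(z_i)-q_0(z_i)}\Big)\in\mathcal F.$$
Then $q'_i(z_i)=1$, and $|q'_i(z_l)-1/2|\le1/(2\lambda)$ for all other $l\ge1$. Since $\lambda\ge4$, this is a $(1/\lambda,1/4)$-star of size $S-2$ with values in $[0,1]$. Its gain is $(S-1)^{1/k}$. Apply Theorem 6.1. ∎

Theorem 6.1 is informative only for gain above one. The next result shows that smaller gains can also compound. The product form of $\kappa$ is therefore necessary at every gain.

**Theorem 6.2.** *For every $\lambda>0$ and $k\ge1$, there is a realizable family of horizon $k$, with every step a checkpoint, that satisfies Property 2 with $N=3$, $\lambda_j=\lambda$ and $\xi=0$. It has $|\mathcal H|=\lceil k(1+\lambda)^k\rceil$, and learning it to accuracy $1/2$ takes at least $(1+\lambda)^k/4-4$ episodes.*

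*Proof.* Let $M=\lceil k(1+\lambda)^k\rceil$ and $\sigma_j=(1+\lambda)^{-j}$. For $\theta,a\in\{1,\dots,M\}$ put
$$q_\theta(a)=\mathbf 1\{\theta\le a\}+\lambda\mathbf 1\{\theta=a\}.$$
The agent chooses integers $M=a_0\ge a_1\ge\dots\ge a_k\ge1$ in turn. For $j<k$, choice $a_j$ earns $\lambda\sigma_j\mathbf 1\{a_j=\theta\}$. The last choice earns a Bernoulli reward with mean $\sigma_kq_\theta(a_k)$. We have
$$\max_{a\le a_{j-1}}\sigma_jq_\theta(a)=\sigma_{j-1}\mathbf 1\{\theta\le a_{j-1}\}.$$
By backward induction, choice $a_j$ has optimal value $\sigma_jq_\theta(a_j)$, and $V^\star(s_0)=1$.

Suppose that three functions $q_{\theta_i}$ form an $(\omega,\lambda\omega)$-star. The $\theta_i$ are distinct. At the point belonging to $\theta_i$, the other two functions take values in $\{0,1\}$.

- If they take both values, then $\omega\ge1$ and $c_i\ge1$. So $q_{\theta_i}$ exceeds $1+\lambda$, which is impossible.
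- If both equal $0$, then $\theta_i$ is the smallest of the three indices.
- If both equal $1$, then $\theta_i$ is the largest.

The middle index fits none of these cases, so Property 2 holds.

Let $M_0$ have zero rewards. We can take $\rho=k/M+\sigma_k\le2\sigma_k$. Returns in $M_\theta$ lie in $[0,2]$, so every policy has average value at most $2\rho$. Markov's inequality gives $\rho'=4\rho$. Lemma 6.1 then yields $(n+4)\cdot2\sigma_k\ge1/2$. ∎

### 6.2 Aggregation and linear $Q^\star/V^\star$ cannot be added

A linear function of the state alone is the simplest linear $Q^\star/V^\star$ hypothesis. Adding it to a $Q$-function does not change the greedy policy. Nevertheless, adding it to an aggregated class destroys learnability.

**Theorem 6.3.** *For every $t$ there is a family of $2^{8t+1}$ MDPs with common transitions, horizon $O(t^2)$ and at most $8t$ actions, in which*
$$Q^\star(s,a)=w^\star_{\mathrm{cell}(s,a)}+\langle\theta^\star,\psi(s)\rangle.$$
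*There are $O(t^3)$ known cells, and the known feature map $\psi$ has dimension $O(t^2)$. Learning to accuracy $1/4$ takes at least $2^{t-1}/(t+1)-20$ episodes.*

*Proof.* The hidden parameter is $x\in\{0,1\}^{8t+1}$. A *literal* is a function $x_j$ or $1-x_j$.

**A template.** Each state $s$ carries two polynomials in $x$ of degree at most two: a *balance* $u_s$ and an offset $v_s$. Each pair $(s,a)$ carries a function $g_{s,a}(x)$ and a known reward $r_0(s,a)\le0$. Unless stated otherwise, $v$, $g$ and $r_0$ are zero. The transitions will satisfy the identity
$$u_s-v_s+g_{s,a}=r_0(s,a)+\mathbb E[u_{s'}\mid s,a].\tag{8}$$
Define the *shortfall* $e_s=v_s-\max_ag_{s,a}$. In $M_x$, a transition to $s'$ pays $r_0(s,a)+e_{s'}(x)$. A *final* state instead pays a Bernoulli reward with mean $u_s(x)$ and ends the episode.

Let $Q_x(s,a)$ be the left side of (8), evaluated at $x$. Its maximum over actions is $u_s(x)-e_s(x)$. So (8) is the Bellman optimality equation of $M_x$, and $Q_x=Q^\star$.

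**The transitions.** There are $t$ rounds, with scales $\sigma_r=2^{1-r}$. Round $r$ is entered with a literal $\ell$, through a random transition whose expected balance is $\sigma_r\ell$. The start state has balance $1/2$ and one action. It enters round 1 with $x_1$ or $1-x_1$, each with probability $1/2$. Round $r$ proceeds as follows, with $c=\sigma_r/4$.

1. *Spreading.* On entry, a uniform bit $y$ is drawn. Let $S$ be the set of the $8t$ indices other than that of $\ell$, and let $\ell_j=\mathbf 1\{x_j=y\}$. The balance is
$$u=\frac ct\sum_{j\in S}\ell\,\ell_j.$$
Its mean over $y$ is $4c\ell=\sigma_r\ell$, as required.
2. *Cancelling.* While $|S|>t$, the agent picks some $j\in S$. This action has $g=-(c/t)\ell\ell_j$, and it deletes $j$ from $S$ and from the sum above. When only $t$ indices remain, the same transition also draws a uniform $j\in S$. It moves to a state with balance $c\,\ell\ell'$, where $\ell'=\ell_j$.
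3. *Reducing.* This state has two actions, with $g=c\ell$ and $g=c(1-\ell')$. Its offset is their maximum, $v=c(1-\ell'+\ell\ell')$. For the second action the left side of (8) is zero, and the episode moves to an absorbing state with zero balance. For the first action it equals $c(\ell+\ell'-1)$. That action has $r_0=-c$ and enters round $r+1$ with $\ell$ or $\ell'$, each with probability $1/2$. This satisfies (8) because $\sigma_{r+1}=2c$.

Entering round $t+1$ means moving to a final state with balance $2^{-t}\ell$. All transitions satisfy (8), and none depends on $x$. All rewards lie in $[-1,1]$, and $V^\star(s_0)=1/2$.

There are $O(t^3)$ distinct functions $g_{s,a}$, and we make one cell for each. The remaining term $u_s-v_s$ is linear in the $O(t^2)$ monomials of $x$ of degree at most two. Hence $Q^\star$ has the stated form.

**Hardness.** Let $M_0$ pay only $r_0$, so that its returns are never positive. A shortfall is nonzero only at a cancelling state, and only if $x_j=y$ for every $j\in S$. The sets $S$ decrease during a round. A shortfall in a round therefore forces $x_j=y$ on the $t+1$ indices of that round's last cancelling state.

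For a trajectory of $M_0$ and an independent uniform $x$, this has probability $2^{-t-1}$ per round. The final reward is nonzero with probability at most $2^{-t}$. So we can take $\rho=(t+1)2^{-t}$.

In $M_x$ the shortfalls of an episode total at most $\sum_r7t\cdot\sigma_r/(4t)<4$, so every return is at most $5$. A positive return has probability zero in $M_0$. Every policy thus has $\mathbb E_x\max\{J,0\}\le5\rho$. A $1/4$-optimal policy needs $J\ge1/4$, so $\rho'=20\rho$. Lemma 6.1 completes the proof. ∎

Call a complexity measure $C(\mathcal H,M)$ *sound* if some algorithm, given $\mathcal H$ and a bound on $C$, learns every realizable $M$ from $\mathrm{poly}(C,H,|\mathcal A|,\ln|\mathcal H|,1/\varepsilon)$ episodes.

Suppose that $(\mathcal H,M)$ is replaced by a pair with the same transitions and greedy policies, whose matrix of residuals $\mathrm{res}_g(s,a)$ differs by a matrix of rank $r$. Call $C$ *rank-stable* if it then grows to at most $\mathrm{poly}(C,r)$. The $Q$-Bellman rank of Du et al. is rank-stable, since it grows by at most $r$.

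**Corollary 6.2.** *There are $Q^\star$ state-action aggregation instances with $O(t^3)$ cells, horizon $O(t^2)$ and $O(t)$ actions such that:*

1. *if only states, actions and the total reward of each episode are observed, learning to constant accuracy takes $2^{\Omega(t)}$ episodes;*
2. *every sound and rank-stable complexity measure is $2^{\Omega(t)}$ on one of them.*

*Proof.* Let $\Phi_x(s)=(u_s-v_s)(x)=\langle\theta(x),\psi(s)\rangle$, with $\Phi_x=0$ at the end of the episode. Apply potential-based shaping (Ng et al., 1999): let $M_x'$ have the rewards $r-\Phi_x(s)+\Phi_x(s')$. These are bounded by $5$, so we may rescale both families by $1/5$. Before rescaling, the optimal action values of $M'_x$ are $g_{s,a}(x)$, which are aggregated.

Along every trajectory, the total reward of $M'_x$ is that of $M_x$ minus $1/2$. An algorithm that uses only total rewards on $M'_x$ can therefore be run on $M_x$. Theorem 6.3 gives the first claim.

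The residuals of hypothesis $x'$ in $M_x$ and in $M'_x$ differ by
$$\big\langle\theta(x')-\theta(x),\ \psi(s)-\mathbb E[\psi(s')\mid s,a]\big\rangle,$$
which has rank $O(t^2)$. The transitions and greedy policies agree. If a rank-stable measure were $2^{o(t)}$ on every $M'_x$, it would be $2^{o(t)}$ on every $M_x$. Soundness would then contradict Theorem 6.3. ∎

## 7 Conclusion

Bilinear Classes, $Q^\star$ state-action aggregation and deterministic linear $Q^\star$ can be learned by one algorithm with one proof. The extra parameter that this requires is the amplification of the function class at checkpoints, and it is necessary. Bellman rank could not simply have been enlarged to do the same job, since no sound measure that tolerates low-rank perturbations contains aggregation.

The results have three limitations. First, the characterization in Corollary 6.1 loses a factor $2^{O(k)}$. For gains below one we show that some classes amplify errors, but we do not determine which ones. Second, the polynomial factors in our bounds are large. Third, the algorithm is not computationally efficient, although this is already NP-hard to achieve for linear $Q^\star/V^\star$ (Kane et al., 2022).
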